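\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathbf Y}
\newcommand{\W}{\mathbf W}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\bO}{\overline{\mathcal O}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Conditional Independence on Chordal Domains\\
\Large Extending and Correcting a Result of Zhang and Wang (2020)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Inner and outer independence on a general domain}

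In their discussion of \citet{EH}, \citet{ZW} gave two natural meanings to conditional independence for a random vector confined to a set $\Omega$ that is not a product. The outer notion asks that the vector be a truncation of a conditionally independent one. The inner notion asks for conditional independence on every box inside $\Omega$. Their Proposition~1 states that on
\[
\cL=[0,\infty)^d\setminus[0,1]^d
\]
both notions agree with extremal conditional independence. Here we characterize the domains on which the inner and outer notions agree, either up to limits in total variation (Proposition~\ref{prop:main}) or exactly (Proposition~\ref{prop:exact}). The first equivalence is stable under bounded departures from independence, with optimal constants. Limits cannot be avoided even on $\cL$. The statement of Zhang and Wang is false when the conditioning set is nonempty, and Proposition~\ref{prop:L} gives the conditions that repair it.

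Let $A,B,C$ partition $\{1,\dots,d\}$, with $A$ and $C$ nonempty, and write points of $\R^d$ as $y=(a,b,c)$. All sets and functions are Borel. A \emph{box} is a set $S\times H\times T\subset\R^A\times\R^B\times\R^C$, and a \emph{rectangle} is a set $S\times T\subset\R^A\times\R^C$. The \emph{sections} of $\Omega$ are $\Omega_b=\{(a,c):(a,b,c)\in\Omega\}$.

Let $\Y$ have a law $P$ on $\Omega$, meaning that $P(\Omega)=1$. We write $P_B$ for the law of $\Y_B$, $P_b$ for the law of $(\Y_A,\Y_C)$ given $\Y_B=b$, and $\mu_b,\nu_b$ for the two margins of $P_b$. If $B=\emptyset$, then $b$ takes a single value.

\begin{definition}[after \citealp{ZW}]\label{def:ZW}
We write $\Y_A\ind_o\Y_C\mid\Y_B$ if $P$ is the law of $\W$ given $\W\in\Omega$, for some $\W$ with $\W_A\ind\W_C\mid\W_B$ and $\Pr(\W\in\Omega)>0$. We write $\Y_A\ind_i\Y_C\mid\Y_B$ if $\Y_A\ind\Y_C\mid\Y_B$ holds under $P(\cdot\mid R)$ for each box $R\subset\Omega$ with $P(R)>0$.
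\end{definition}

We grade these notions by allowing a bounded selection bias in the first and bounded odds ratios in the second.

\begin{definition}\label{def:K}
Let $K\ge1$, and let $P$ be a law on $\Omega$.
\begin{itemize}
\item[(a)] $P\in\cO_K$ if $P(dy)$ is proportional to $s(y)\Pr(\W\in dy)$, where $\W_A\ind\W_C\mid\W_B$, $1/K\le s\le1$ on $\Omega$, and $s=0$ off $\Omega$. The closure of $\cO_K$ in the total variation norm $\|\cdot\|$ is $\bO_K$.
\item[(b)] $P\in\cI_K$ if, for $P_B$-almost every $b$,
\begin{equation}\label{eq:odds}
P_b(S\times T)\,P_b(S'\times T')\le K\,P_b(S\times T')\,P_b(S'\times T)
\end{equation}
whenever $(S\cup S')\times(T\cup T')\subset\Omega_b$.
\item[(c)] $P\in\cD$ if $P_b\ll\mu_b\otimes\nu_b$ for $P_B$-almost every $b$.
\end{itemize}
\end{definition}

Thus $\cO_1$ is outer independence, and $\cI_1$ is inner independence imposed section by section.

\begin{definition}
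A \emph{hole} of order $k\ge3$ in $\Omega_b$ consists of points $a_1,\dots,a_k$ and $c_1,\dots,c_k$ such that $(a_i,c_j)\in\Omega_b$ if and only if $i\in\{j,j+1\}$ modulo $k$. We call $\Omega$ \emph{chordal} if no section has a hole, that is, if every section is a chordal bipartite graph.
\end{definition}

\begin{prop}\label{prop:main}
Let $\Omega$ be any Borel subset of $\R^d$.
\begin{itemize}
\item[(a)] If $\Omega$ is chordal, then for every $K\ge1$,
\[
\bO_{\sqrt K}\ \subset\ \cI_K\cap\cD\ \subset\ \bO_K .
\]
In particular, $\cI_1\cap\cD=\bO_1$.
\item[(b)] If $\Omega$ is not chordal, then some law in $\cI_1\cap\cD$ lies outside $\bO_K$ for every $K$.
\item[(c)] If $\Omega$ has an interior point, then in (a) the constant $\sqrt K$ cannot be increased and the constant $K$ on the right cannot be decreased.
\item[(d)] If $\Omega$ is a countable union of boxes, then $\cI_K\subset\cD$, and $P\in\cI_1$ if and only if $\Y_A\ind_i\Y_C\mid\Y_B$. Consequently, the equivalence
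\[
\Y_A\ind_i\Y_C\mid\Y_B\quad\Leftrightarrow\quad P\text{ is a total variation limit of outer independent laws}
\]
holds for every law on $\Omega$ if and only if $\Omega$ is chordal.
\end{itemize}
\end{prop}

\begin{remark}
Part (d) assumes no density, positivity or homogeneity. It covers all relatively open subsets of a box, all countable sets, and both domains studied by \citet{ZW}. On general Borel sets the class $\cD$ is needed. For instance, every law on the diagonal of $\R^2$ is inner independent, whereas only purely atomic laws are limits of outer independent ones.
\end{remark}

\begin{remark}
Suppose that $\Omega$ consists of the points of a box that satisfy $\psi(b,c)\in I(a,b)$, where $\psi$ is real valued and each $I(a,b)$ is an interval. Then $\Omega$ is chordal. Indeed, given a hole, choose $j$ minimizing $\psi(b,c_j)$. If $\psi(b,c_{j-1})\le\psi(b,c_{j+1})$, then $(a_{j+1},c_{j-1})\in\Omega_b$; otherwise $(a_j,c_{j+1})\in\Omega_b$. Both are impossible.

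This covers the regions $\{y\ge0:\|y\|_q>1\}$ for $1\le q\le\infty$, among them $\cL$. It also covers the region where at least $m$ coordinates exceed $1$, and every convex set when $|C|=1$.

Not every norm gives a chordal region. Take $A=\{1,2\}$, $C=\{3,4\}$ and
\[
\Omega=\{y\in[0,\infty)^4:\max(y_1+y_3,\,y_2+y_4)>1\}.
\]
For $i,j\in\{1,2,3\}$, the point $(i,4-i,4-j,j)/4$ lies in $\Omega$ exactly when $i\ne j$. After relabelling, this is a hole of order $3$.
\end{remark}

\citet{EIS} developed an analogue of inner independence for infinite measures, and \citet{BR} characterized it through Poisson processes. Both work on a product space with one point removed. The closest precursors of Proposition~\ref{prop:main} concern finite two-way tables, where outer independence is the quasi-independence of \citet{Goodman}. The closure of that model is cut out by a toric ideal \citep{GMS}, and the ideal is generated by $2\times2$ minors exactly when the table is chordal bipartite \citep{OH,AT}; see also \citet[Lemmas 2 and 3]{DJM}. These results give the equivalence for finite $\Omega$, $B=\emptyset$ and $K=1$. For $\Omega=\R^d$ and $K=1$, part (a) is the theorem of \citet{Lauritzen} that conditional independence is closed in total variation. To our knowledge, the passage to arbitrary Borel domains and the sharp bounds for $K>1$ are new.

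Without limits, the equivalence survives only on very special domains.

\begin{prop}\label{prop:exact}
For a Borel set $\Omega$, we have $\cI_1\cap\cD=\cO_1$ if and only if there is an integer $N$ with the following property: every section is a union of at most $N$ rectangles $S_i\times T_i$, with the $S_i$ pairwise disjoint and the $T_i$ pairwise disjoint. In that case $\W$ can be chosen with $\Pr(\W\in\Omega)\ge1/N$.
\end{prop}

The domain in Proposition~2 of \citet{ZW} has this form with $N=2$, but $\cL$ does not. To say what happens on $\cL$, put $L_D=[0,\infty)^D$, $L_D^1=[0,1]^D$ and $L_D^2=L_D\setminus L_D^1$ for $D\in\{A,B,C\}$. Define
\[
\pi_{ij}(b)=P_b(L_A^i\times L_C^j),\qquad
\rho=\frac{\pi_{12}\,\pi_{21}}{\pi_{22}},\qquad
J=\int_{L_B^1}\rho\,dP_B,
\]
where $0/0=0$ and $x/0=\infty$ for $x>0$.

As in \citet{EH}, $\Y_A\ind_e\Y_C\mid\Y_B$ means that $\Y_A\ind\Y_C\mid\Y_B$ holds given $Y_k>1$, for each $k$ for which this event has positive probability. We call $P$ \emph{multivariate Pareto} if it is the restriction to $\cL$ of a measure $\Lambda$ on $[0,\infty)^d\setminus\{0\}$ with $\Lambda(tE)=\Lambda(E)/t$ for all $t>0$ and all $E$.

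\begin{prop}\label{prop:L}
Let $\Omega=\cL$.
\begin{itemize}
\item[(a)] $\Y_A\ind_o\Y_C\mid\Y_B$ if and only if $\Y_A\ind_i\Y_C\mid\Y_B$ and $J<\infty$. The largest possible value of $\Pr(\W\in\Omega)$ is then $1/(1+J)$.
\item[(b)] If $\Y_A\ind_i\Y_C\mid\Y_B$, then for each $\varepsilon>0$ there is an outer independent law within distance $2\varepsilon$ of $P$ for which $\Pr(\W\in\Omega)\ge4\varepsilon/(1+4\varepsilon)$.
\item[(c)] $\Y_A\ind_i\Y_C\mid\Y_B$ implies $\Y_A\ind_e\Y_C\mid\Y_B$. The converse holds if $P$ is multivariate Pareto, or if $P_b\{(1,\infty)^{A\cup C}\}>0$ for $P_B$-almost every $b\in L_B^1$.
\item[(d)] If $B\ne\emptyset$, no multivariate Pareto law with an almost everywhere positive Lebesgue density on $\cL$ satisfies $\Y_A\ind_o\Y_C\mid\Y_B$.
\end{itemize}
\end{prop}

For $B=\emptyset$ and a law whose support contains $\cL$, we have $P\{(1,\infty)^d\}>0$ and $J<\infty$. Parts (a) and (c) then recover the unconditional case of Proposition~1 of \citet{ZW}. Part (d) refutes the conditional case. For example, take $d=3$, $B=\{2\}$ and the density on $\cL$ proportional to
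\[
y_2^{-4}\exp\{-(y_1+y_3)/y_2\}.
\]
On the positive orthant this function is homogeneous of degree $-4$ and has margins $y_k^{-2}$, so the law is multivariate Pareto. It factorizes, so $Y_1\ind_iY_3\mid Y_2$ and $Y_1\ind_eY_3\mid Y_2$. Yet $Y_1\ind_oY_3\mid Y_2$ fails. The original proof assigns mass to a box $S\times H\times T\subset[0,1]^d$ by a ratio that need not be additive in $H$. Filling in the cube one section at a time costs mass $J$, which can be infinite.

\begin{remark}
\citet{ZW} impose two support conditions that we omit.

First, they ask that the support of $\W$ be a box containing $\Omega$. This does not change $\bO_K$, since mixing a small Gaussian component into the laws of $\W_B$, $\W_A\mid\W_B$ and $\W_C\mid\W_B$ makes the support $\R^d$. On $\cL$ their condition implies $\Pr(\W\in\Omega)>0$, so the counterexample applies to their definition as stated.

Second, they take $\Omega$ to be the support of $\Y$, whereas we prove the necessity statements in Propositions~\ref{prop:main} and~\ref{prop:exact} with atomic laws of smaller support. If $B\neq\emptyset$ and $\Omega$ lies in the closure of its interior, these laws can be given full support without affecting the proofs: add a dense sequence of atoms with new and distinct $B$-coordinates. In other cases we do not claim necessity within the laws of full support.
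\end{remark}

\section{Proofs of the propositions}

A \emph{CI measure} is a measure $M=\lambda(db)\,\alpha_b(da)\,\gamma_b(dc)$, where $\lambda$ is finite and $\alpha,\gamma$ are probability kernels. The nonzero CI measures are the positive multiples of conditionally independent laws. Hence $P\in\cO_K$ if and only if $P=sM$ for a CI measure $M$ and a function $s$ as in Definition~\ref{def:K}. Multiplying a CI measure by $f(a,b)g(b,c)$, with $f,g\ge0$, gives a CI measure provided the mass stays finite. In particular, so does restriction to a box. The zero measure counts as a product measure. We use three elementary facts.

\begin{itemize}
\item[(F1)] The restriction of $P$ to $S\times H\times T$ is a CI measure if and only if $P_b$ is a product measure on $S\times T$ for $P_B$-almost every $b\in H$. This follows from uniqueness of disintegration.
\item[(F2)] $P\in\cI_1$ if and only if, for almost every $b$, $P_b$ is a product measure on every rectangle in $\Omega_b$. Indeed, for $K=1$, interchanging $T$ and $T'$ turns \eqref{eq:odds} into an equality, and we may take $S\subset S'$ and $T\subset T'$.
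\item[(F3)] If $(a,c)$, $(a,c')$, $(a',c)$, $(a',c')$ lie in $S_1\times T_1,\dots,S_4\times T_4$ respectively, then all four lie in
\[
\{(S_1\cap S_2)\cup(S_3\cap S_4)\}\times\{(T_1\cap T_3)\cup(T_2\cap T_4)\}\ \subset\ \bigcup_{i=1}^4S_i\times T_i .
\]
\end{itemize}

\subsection{Proof of Proposition \ref{prop:main}(a)--(c) when $B=\emptyset$}\label{sec:empty}

Write $\mu,\nu$ for the margins of $P$. Unless stated otherwise, ``almost everywhere'' and essential suprema refer to products of copies of $\mu$ and $\nu$. For $P\in\cD$, let $p$ be a finite version of $dP/d(\mu\otimes\nu)$ that vanishes off $\Omega$. For functions $f(a),g(c)\ge0$ put
\[
e(f,g)=\int_\Omega\{(p-fg)_++(fg-Kp)_+\}\,d(\mu\otimes\nu).
\]

We first describe $\bO_K$ on an arbitrary domain. Cycle conditions are a classical tool for splitting a function of two variables \citep{DS,BL,BGN}, and the supremum over paths used below goes back to \citet{Rock}. The extra work lies in keeping that supremum finite when $p$ has zeros.

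\begin{lemma}\label{lem:cycle}
For a law $P$ on a Borel set $\Omega\subset\R^A\times\R^C$, the following are equivalent.
\begin{itemize}
\item[(i)] $P\in\bO_K$.
\item[(ii)] $P\in\cD$ and, for every $k\ge2$, with $a_{k+1}=a_1$,
\begin{equation}\label{eq:cycle}
\prod_{i=1}^kp(a_i,c_i)\le K^k\prod_{i=1}^kp(a_{i+1},c_i)
\end{equation}
for almost every $(a_1,\dots,a_k,c_1,\dots,c_k)$ such that $(a_{i+1},c_i)\in\Omega$ for all $i$.
\item[(iii)] $P\in\cD$, and the infimum of $e(f,g)$ over bounded $f,g\ge0$ is zero.
\end{itemize}
\end{lemma}

\begin{proof}
(i)$\Rightarrow$(ii). Let $Q_n\in\cO_K$ converge to $P$, and write $Q_n=s_n(\alpha_n\otimes\gamma_n)$ with $\alpha_n,\gamma_n$ finite measures. Choose probability measures $\alpha$ and $\gamma$ dominating all $\alpha_n$ and all $\gamma_n$ respectively. With respect to $\alpha\otimes\gamma$, the law $Q_n$ has a density $q_n=s_n(a,c)f_n(a)g_n(c)$. The bounds on $s_n$ show that $q_n$ satisfies \eqref{eq:cycle} whenever all $(a_{i+1},c_i)$ lie in $\Omega$.

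The $q_n$ converge in $L^1(\alpha\otimes\gamma)$ to a density $q$ of $P$, and a subsequence converges $\alpha\otimes\gamma$-almost everywhere. So $q$ satisfies the same inequalities outside an $\alpha^k\otimes\gamma^k$-null set. Let $u(a)$ and $v(c)$ be the margins of $q$. Since $q$ vanishes $\alpha\otimes\gamma$-almost everywhere on $\{uv=0\}$, we have $P\in\cD$ with $p=q/(uv)$. Dividing by $\prod_iu(a_i)v(c_i)$ gives (ii).

(ii)$\Rightarrow$(iii). The essential supremum of a nonnegative Borel function over one variable is Borel in the others, being a limit of $L^n$ norms. By Fubini's theorem it dominates the function almost everywhere, and essential suprema over several variables can be taken one at a time.

Fix $\varepsilon\in(0,1)$. Put $h=Kp+\varepsilon$ on $\Omega$ and $h=\infty$ off $\Omega$. Choose $n\ge1$ with $\int(p-n)_+\,d(\mu\otimes\nu)<\varepsilon$, and define
\[
\ell=\min(p,n),\qquad r(a,a')=\esssup_c\frac{\ell(a,c)}{h(a',c)}\le\frac n\varepsilon .
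\]
By \eqref{eq:cycle}, $\prod_i\ell(a_i,c_i)/h(a_{i+1},c_i)\le1$ almost everywhere; the product is zero if some $(a_{i+1},c_i)\notin\Omega$. Taking essential suprema over $c_1,\dots,c_k$ gives, for $k\ge2$,
\begin{equation}\label{eq:r}
r(a_1,a_2)\cdots r(a_{k-1},a_k)\,r(a_k,a_1)\le1\quad\text{almost everywhere.}
\end{equation}

First, we bound $r$ from below on suitable squares. Let $\mu(S)>0$. Since $P(S\times\R^C)>0$, the points $c$ with $\mu\{a\in S:p(a,c)>0\}>0$ have positive $\nu$-measure. Also, almost every $c$ satisfies $r(a,a')\ge\ell(a,c)/h(a',c)$ for almost every $(a,a')$. Fix a point $c$ with both properties, and $t\ge1$ such that
\[
S'=\{a\in S:1/t\le p(a,c)\le t\}
\]
has positive measure. Then $S'\times\{c\}\subset\Omega$, so $r\ge1/\{t(Kt+1)\}$ almost everywhere on $S'\times S'$.

It follows that a maximal disjoint family of such sets $S'$ is countable and has full measure. We can therefore choose disjoint sets $X_1,\dots,X_m$ and $\delta\in(0,1]$ such that $X=\bigcup_jX_j$ has $\mu(X)>1-\varepsilon$, and $r\ge\delta$ almost everywhere on each $X_j\times X_j$.

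Second, we show that for every $k\ge1$ and almost every $(a_0,\dots,a_k)\in X^{k+1}$,
\begin{equation}\label{eq:path}
\prod_{i=1}^kr(a_{i-1},a_i)\le\Gamma:=\Big(\frac n{\varepsilon\delta}\Big)^m .
\end{equation}
Suppose that $i<j$ and that $a_i,a_j$ lie in the same piece of $X$. By \eqref{eq:r}, the part of the product between $i$ and $j$ is at most $1/r(a_j,a_i)\le1/\delta$. Now start at index $0$, jump to the last index whose point lies in the current piece, take one step, and repeat until index $k$ is reached. No piece is entered twice. There are thus at most $m$ jumps, each contributing at most $1/\delta$, and fewer than $m$ single steps, each contributing at most $n/\varepsilon$. This proves \eqref{eq:path}.

Third, we construct $f$ and $g$. On $X$ define
\[
F_0=1,\qquad F_{k+1}(a')=\esssup_{a\in X}F_k(a)\,r(a,a'),\qquad F=\sup_kF_k .
\]
By \eqref{eq:path}, $1\le F\le\Gamma$ almost everywhere on $X$. By construction, $F(a)r(a,a')\le F(a')$ almost everywhere on $X\times X$. Put $f=1/F$ on $X$ and $f=0$ elsewhere, and let
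\[
g(c)=\esssup_{a\in X}F(a)\,\ell(a,c).
\]
Then $f\le1$, $g\le n\Gamma$, and $fg\ge\ell$ almost everywhere on $X\times\R^C$. For almost every $(a,a',c)$ with $a,a'\in X$ and $(a',c)\in\Omega$,
\[
F(a)\,\ell(a,c)\le F(a)\,r(a,a')\,h(a',c)\le F(a')\,h(a',c).
\]
Taking the essential supremum over $a$ shows that $fg\le Kp+\varepsilon$ almost everywhere on $\Omega$. Hence
\[
e(f,g)\le\{1-\mu(X)\}+\int(p-n)_+\,d(\mu\otimes\nu)+\varepsilon<3\varepsilon .
\]

(iii)$\Rightarrow$(i). On $\Omega$, let $s$ be the point of $[1/K,1]$ nearest to $p/(fg)$, with $s=1$ where $fg=0$. Put $s=0$ off $\Omega$. Then
\begin{equation}\label{eq:clip}
|sfg-p|\le\{(p-fg)_++(fg-Kp)_+\}\,1_\Omega .
\end{equation}
So the measure $sfg\,(\mu\otimes\nu)$ is within $e(f,g)$ of $P$. If $e(f,g)<1$, it is nonzero, and its normalization is a member of $\cO_K$ within $2e(f,g)$ of $P$.
\end{proof}

A Borel set of positive measure may contain no rectangle of positive measure, in which case \eqref{eq:odds} says nothing. The next lemma rules this out for chordal sets.

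\begin{lemma}\label{lem:rect}
If $\Omega$ has no hole of order $3$, there is a countable union of rectangles $\Omega'\subset\Omega$ with $(\mu\otimes\nu)(\Omega\setminus\Omega')=0$.
\end{lemma}

\begin{proof}
The countable unions of rectangles inside $\Omega$ form a class closed under countable unions, so some member $\Omega'$ has maximal measure. Suppose that $Z=\Omega\setminus\Omega'$ has positive measure. Since $Z$ can be approximated in measure by finite disjoint unions of rectangles, it has relative measure above $99/100$ in some rectangle of positive measure. Let $\mu',\nu'$ be $\mu,\nu$ conditioned on the sides of that rectangle, and put
\[
S_0=\big\{a:\nu'\{c:(a,c)\notin\Omega\}\le\tfrac1{10}\big\},\qquad
T_0=\big\{c:\mu'\{a:(a,c)\notin\Omega\}\le\tfrac1{10}\big\}.
\]
By Markov's inequality, $\mu'(S_0)\ge9/10$ and $\nu'(T_0)\ge9/10$.

As long as $S_{i-1}\times T_{i-1}\not\subset\Omega$, pick a point $(x_i,z_i)$ of this rectangle outside $\Omega$, and put
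\[
S_i=\{a\in S_{i-1}:(a,z_i)\in\Omega\},\qquad T_i=\{c\in T_{i-1}:(x_i,c)\in\Omega\}.
\]
Each step removes measure at most $1/10$ from each side. If three steps were possible, then for $i,j\le3$ we would have $(x_i,z_j)\in\Omega$ exactly when $i\ne j$. Taking $a_i=x_i$ and $c_j=z_{j+2}$, with indices modulo $3$, would give a hole.

Hence $S_i\times T_i\subset\Omega$ for some $i\le2$. This rectangle has $\mu'\otimes\nu'$-measure at least $49/100$, so it meets $Z$ in positive measure. This contradicts the choice of $\Omega'$.
\end{proof}

\begin{proof}[Proof of (a)]
If $P\in\bO_{\sqrt K}$, then Lemma~\ref{lem:cycle} with $k=2$ gives $P\in\cD$ and
\begin{equation}\label{eq:four}
p(a,c)\,p(a',c')\le K\,p(a,c')\,p(a',c)
\end{equation}
for almost every $(a,a',c,c')$ with $\{a,a'\}\times\{c,c'\}\subset\Omega$. Integrating over $S\times S'\times T\times T'$ gives \eqref{eq:odds}. This inclusion does not use chordality.

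Now let $\Omega$ be chordal and $P\in\cI_K\cap\cD$. We first prove \eqref{eq:four}. Let $U\times V\subset\Omega$. By \eqref{eq:odds}, the right side of \eqref{eq:four} minus the left side has a nonnegative integral over every set $S\times S'\times T\times T'\subset U^2\times V^2$. By the monotone class theorem, the same is true for every Borel subset. So \eqref{eq:four} holds almost everywhere on $U^2\times V^2$. By Lemma~\ref{lem:rect}, almost every quadruple with four corners in $\Omega$ has them in $\Omega'$. By (F3), countably many such sets $U^2\times V^2$ cover these quadruples. This proves \eqref{eq:four}.

Next fix $(a_1,\dots,a_k,c_1,\dots,c_k)$ outside a null set, so that \eqref{eq:four} holds for all $(a_i,a_{i'},c_j,c_{j'})$ with $i\ne i'$, $j\ne j'$ and four corners in $\Omega$. Form the bipartite graph in which row $i$ is joined to column $j$ when $(a_i,c_j)\in\Omega$, and give that edge the weight $p(a_i,c_j)$. For a set $E$ of edges, let $w(E)$ be the product of the weights. We claim that if the edges of a cycle of length $2l$ alternate between $E$ and $E'$, then
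\begin{equation}\label{eq:match}
w(E)\le K^{l-1}w(E').
\end{equation}

For $l=2$ this is \eqref{eq:four}. For $l\ge3$ the cycle has a chord $x$, because $\Omega$ has no hole. The ends of $x$ split the cycle into two paths of odd length. One of them, with edges $E_1\subset E$ and $E_1'\subset E'$, begins and ends in $E$. The other, with edges $E_2\subset E$ and $E_2'\subset E'$, begins and ends in $E'$. Adding $x$ to each path gives shorter cycles, of lengths $2l_1$ and $2l_2$ with $l_1+l_2=l+1$. By induction,
\[
w(E_1)\,w(E_2)\le K^{l_1-1}\,w(E_1')\,w(\{x\})\,w(E_2)\le K^{l_1+l_2-2}\,w(E_1')\,w(E_2').
\]
This proves \eqref{eq:match}. No division occurs, so zero weights are allowed.

Finally, suppose that $(a_{i+1},c_i)\in\Omega$ for all $i$. If some $(a_i,c_i)\notin\Omega$, the left side of \eqref{eq:cycle} is zero. Otherwise the edges $(i,i)$ and $(i+1,i)$ alternate along a cycle of length $2k$, and \eqref{eq:match} gives \eqref{eq:cycle}. Lemma~\ref{lem:cycle} shows that $P\in\bO_K$.
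\end{proof}

\begin{proof}[Proof of (b)]
Take a hole of order $k$. Its points $a_i$ are distinct, as are its points $c_j$. Let $P$ be uniform on the points $(a_i,c_i)$. A rectangle in $\Omega$ containing two of them, with indices $i\ne j$, would force $i=j+1$ and $j=i+1$ modulo $k$. This is impossible for $k\ge3$, so $P\in\cI_1$ by (F2). Like every purely atomic law, $P$ belongs to $\cD$. The hole is an atom of $\mu^k\otimes\nu^k$ at which the left side of \eqref{eq:cycle} is positive and the right side is zero. Hence $P\notin\bO_K$ for every $K$.
\end{proof}

\begin{proof}[Proof of (c)]
Take a cube inside $\Omega$, and fix all coordinates except one in $A$ and one in $C$. After rescaling, these range over $(a,c)\in[-1,1]^2$.

Consider the Lebesgue density proportional to $K^{1\{a\le c\}}$. Its cross ratios lie in $\{1/K,1,K\}$, so the law belongs to $\cI_K\cap\cD$. On the set $a_1<c_1<a_2<\dots<a_k<c_k$, which has positive measure,
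\[
\prod_ip(a_i,c_i)=K^{k-1}\prod_ip(a_{i+1},c_i).
\]
If the law belongs to $\bO_{K'}$, Lemma~\ref{lem:cycle} gives $K'\ge K^{(k-1)/k}$ for all $k$, and so $K'\ge K$.

Next, the density proportional to $(K')^{1\{ac>0\}}$ defines a law in $\cO_{K'}$ whose four quadrants have odds ratio $(K')^2$. It is not in $\cI_K$ if $K'>\sqrt K$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main} for arbitrary $B$}

The classes $\cI_K$ and $\cD$ are defined section by section. We show that $\bO_K$ can be described in the same way, indicating the domain in parentheses.

\begin{lemma}\label{lem:section}
A law $P$ on $\Omega$ belongs to $\bO_K(\Omega)$ if and only if $P_b\in\bO_K(\Omega_b)$ for $P_B$-almost every $b$.
\end{lemma}

\begin{proof}
Suppose that $Q_n\in\cO_K(\Omega)$ and $\sum_n\|Q_n-P\|<\infty$. Write $Q_n=s_n\,\lambda_n(db)M_{n,b}$, where every $M_{n,b}$ is a product law. Let $Q_{n,b}$ be the normalization of $s_n(\cdot,b,\cdot)M_{n,b}$, or zero if that measure vanishes. Then $Q_{n,b}$ is zero or belongs to $\cO_K(\Omega_b)$, and $Q_n=Q_{n,B}(db)\,Q_{n,b}$. Moreover,
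\[
\int\|Q_{n,b}-P_b\|\,P_B(db)=\|P_B(db)\,Q_{n,b}-P\|\le\|P_B-Q_{n,B}\|+\|Q_n-P\|\le2\|Q_n-P\| .
\]
Summing over $n$ shows that $Q_{n,b}\to P_b$ for almost every $b$.

Conversely, suppose that $P_b\in\bO_K(\Omega_b)$ for almost every $b$. By Lemma~\ref{lem:cycle}, $P$ is absolutely continuous with respect to the CI measure
\[
\Pi=P_B(db)\,\mu_b(da)\,\nu_b(dc).
\]
Let $p$ be a finite version of $dP/d\Pi$ that vanishes off $\Omega$. For almost every $b$, the function $p(\cdot,b,\cdot)$ is a density of $P_b$. Define $e_b(f,g)$ from it as in Section~\ref{sec:empty}. This quantity is Borel in $b$ and continuous in $(f,g)\in L^1(\mu_b)\times L^1(\nu_b)$.

Fix countable algebras generating the Borel sets of $\R^A$ and $\R^C$. Enumerate as $(f_n,g_n)$ the pairs of nonnegative, rational valued simple functions over these algebras. For every $b$ they are dense among the nonnegative pairs in $L^1(\mu_b)\times L^1(\nu_b)$. Given $\varepsilon\in(0,1/2)$, Lemma~\ref{lem:cycle} shows that the Borel function
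\[
n(b)=\inf\{n:e_b(f_n,g_n)<\varepsilon\}
\]
is finite almost everywhere. Choose $n_0$ with $P_B\{n(b)>n_0\}<\varepsilon$. Put $G(a,b,c)=f_{n(b)}(a)g_{n(b)}(c)$ if $n(b)\le n_0$, and $G=0$ otherwise. Since $G$ is bounded, $G\Pi$ is a CI measure. Choosing $s$ as in \eqref{eq:clip}, with $G$ in place of $fg$, gives $\|sG\Pi-P\|<2\varepsilon$. The normalization of $sG\Pi$ lies in $\cO_K(\Omega)$ and is within $4\varepsilon$ of $P$.
\end{proof}

\begin{proof}[Proof of (a)--(c)]
Part (a) follows by applying Section~\ref{sec:empty} to almost every section and using Lemma~\ref{lem:section}. For (b) and (c), place the laws constructed there in a single section, so that $\Y_B$ is constant, and use Lemma~\ref{lem:section} again.
\end{proof}

\begin{proof}[Proof of (d)]
Let $\Omega$ be a countable union of boxes, and let $P\in\cI_K$. For almost every $b$, if $U\times V\subset\Omega_b$, $S\subset U$ and $T\subset V$, then \eqref{eq:odds} gives
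\[
P_b(S\times T)\,P_b(U\times V)\le K\mu_b(S)\,\nu_b(T).
\]
So on $U\times V$ the measure $P_b$ is bounded by a multiple of $\mu_b\otimes\nu_b$. Countably many such rectangles cover $\Omega_b$, and hence $P\in\cD$.

By (F1) and (F2), $P\in\cI_1$ implies $\Y_A\ind_i\Y_C\mid\Y_B$. For the converse, consider the three countable algebras generated by the sides of the given boxes. Let $\mathcal R$ be the countable family of boxes inside $\Omega$ with sides in these algebras. By (F1), for almost every $b$, the measure $P_b$ is a product on $U\times V$ for all $U\times H\times V\in\mathcal R$ with $b\in H$. Fix such a $b$. By (F3), the corresponding sets $(U\times V)^2$ have union
\[
\Delta_b=\big\{((a,c),(a',c')):\{a,a'\}\times\{c,c'\}\subset\Omega_b\big\}.
\]
Interchanging $c$ and $c'$ preserves each set $(U\times V)^2$, and it preserves the restriction of $P_b\otimes P_b$ to that set. It therefore preserves the restriction of $P_b\otimes P_b$ to the countable union $\Delta_b$. Applying this to $(S\times T)\times(S'\times T')\subset\Delta_b$ gives \eqref{eq:odds} with $K=1$.

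The last assertion of (d) now follows from (a) and (b).
\end{proof}

\subsection{Proof of Proposition \ref{prop:exact}}

\begin{proof}
We have seen that $\cO_1\subset\cI_1\cap\cD$ on every domain. Suppose that the sections have the stated form, and let $P\in\cI_1$. Put
\[
f(a,b)=\nu_b\{c:(a,b,c)\in\Omega\}^{-1/2},\qquad g(b,c)=\mu_b\{a:(a,b,c)\in\Omega\}^{-1/2},
\]
with the value $0$ where the measure vanishes. Fix $b$ outside a null set, and let $\theta_i=P_b(S_i\times T_i)=\mu_b(S_i)=\nu_b(T_i)$. If $\theta_i>0$, then on $S_i\times T_i$ we have $fg=1/\theta_i$ and, by (F2), $P_b=(\mu_b\otimes\nu_b)/\theta_i$. Thus $fg\,(\mu_b\otimes\nu_b)$ agrees with $P_b$ on $\Omega_b$, and its total mass is $(\sum_i\sqrt{\theta_i})^2\le N$. So $fg\,\Pi$ is a CI measure of mass at most $N$ whose restriction to $\Omega$ is $P$.

Conversely, suppose that $\cI_1\cap\cD=\cO_1$. Assume that $\Omega_b$ contains $(a,c)$, $(a',c')$ and $(a,c')$, but not $(a',c)$. The uniform law on $(a,b,c)$ and $(a',b,c')$ belongs to $\cI_1\cap\cD$, since no rectangle in $\Omega_b$ contains both atoms. But a CI measure that charges these two points also charges $(a,b,c')\in\Omega$, a contradiction.

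Hence any two of the sets $\{c:(a,c)\in\Omega_b\}$, $a\in\R^A$, are equal or disjoint. Each section is therefore a union of rectangles with disjoint sides, which we call blocks. Every nonempty rectangle in a section lies in a single block.

Suppose that the number of blocks in a section has no finite bound. For $n=1,2,\dots$, choose $b_n$ and points $(a_{ni},c_{ni})$, $1\le i\le2^n$, in distinct blocks of $\Omega_{b_n}$ that were not used at an earlier stage. Give each point $(a_{ni},b_n,c_{ni})$ mass $4^{-n}$. The resulting law has at most one atom in each block, so it belongs to $\cI_1\cap\cD$.

Let $M$ be a CI measure that agrees with this law on $\Omega$. On $\{b=b_n\}$ it is a product $\alpha\otimes\gamma$ with $\alpha\{a_{ni}\}\gamma\{c_{ni}\}=4^{-n}$. By the Cauchy--Schwarz inequality,
\[
M\{(a_{ni},b_n,c_{nj}):i,j\le2^n\}=\sum_i\alpha\{a_{ni}\}\sum_j\gamma\{c_{nj}\}\ge(2^n\cdot2^{-n})^2=1 .
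\]
These sets are disjoint for different $n$, which contradicts the finiteness of $M$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:L}}

The set $\cL$ is a finite union of boxes, so inner independence is the same as $P\in\cI_1$. For $b\in L_B^2$, the section is the rectangle $L_A\times L_C$. For $b\in L_B^1$, it is the union of
\[
R_1=L_A^2\times L_C\qquad\text{and}\qquad R_2=L_A\times L_C^2,
\]
and every rectangle inside it lies in $R_1$ or in $R_2$. Inner independence therefore says that $P_b$ is a product measure for almost every $b\in L_B^2$, and a product on each of $R_1,R_2$ for almost every $b\in L_B^1$.

\begin{proof}[Proof of (a) and (b)]
Let $H\subset L_B^1$, and let $M=\lambda(db)M_b$ be a CI measure that agrees with $P$ on $\cL\cap\{b\in H\}$. Put $m_{ij}(b)=M_b(L_A^i\times L_C^j)$ and $z=m_{12}+m_{21}+m_{22}$. On $H$ we have $P_B=z\lambda$, and $\pi_{ij}=m_{ij}/z$ holds $P_B$-almost everywhere for $(i,j)\ne(1,1)$. Since $M_b$ is a product, $m_{12}m_{21}=m_{11}m_{22}$. Hence
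\begin{equation}\label{eq:J}
\int_H\rho\,dP_B=\int_Hm_{11}\,1\{m_{22}>0\}\,d\lambda .
\end{equation}

If $P$ is outer independent, it is inner independent. Let $M$ be the law of $\W$ divided by $\Pr(\W\in\cL)$, and take $H=L_B^1$. Then \eqref{eq:J} gives
\[
J\le M([0,1]^d)\le\frac1{\Pr(\W\in\cL)}-1 .
\]

Conversely, let $P$ be inner independent. We apply, in each section, the completion that \citet{ZW} use for $B=\emptyset$. For $b\in L_B^1$, let $\alpha_b^i=\mu_b(\cdot\mid L_A^i)$ and $\gamma_b^j=\nu_b(\cdot\mid L_C^j)$. When the conditioning set is null, use a fixed point mass in that set instead. Since $P_b$ is a product on $R_1$ and on $R_2$, and $\pi_{11}=0$, we have
\begin{equation}\label{eq:blocks}
P_b=\pi_{12}\,\alpha_b^1\otimes\gamma_b^2+\pi_{21}\,\alpha_b^2\otimes\gamma_b^1+\pi_{22}\,\alpha_b^2\otimes\gamma_b^2 .
\end{equation}
If $J<\infty$, then $\rho$ is finite almost everywhere. Adding $\rho\,\alpha_b^1\otimes\gamma_b^1$ to \eqref{eq:blocks} gives a $2\times2$ matrix of coefficients with determinant zero, and hence a product measure. Leave $P_b$ unchanged for $b\in L_B^2$, and integrate against $P_B$. The result is a CI measure of mass $1+J$ whose restriction to $\cL$ is $P$. This proves (a).

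For (b), first replace $\pi_{22}$ by $\pi_{22}+\varepsilon$ in \eqref{eq:blocks}. This adds mass at most $\varepsilon$ to $P$, so the normalized measure is within $2\varepsilon$ of $P$. Since $\pi_{12}\pi_{21}\le1/4$, the same completion now puts mass at most $1/(4\varepsilon)$ outside $\cL$. Thus $\Pr(\W\in\cL)\ge4\varepsilon/(1+4\varepsilon)$.
\end{proof}

\begin{proof}[Proof of (c)]
Each set $\{y\ge0:y_k>1\}$ is a box in $\cL$, which gives the first implication. Now assume $\Y_A\ind_e\Y_C\mid\Y_B$. Applying (F1) with $k\in B$ shows that $P_b$ is a product for almost every $b\in L_B^2$. By symmetry, it remains to show that $P_b$ is a product on $R_1$ for almost every $b\in L_B^1$.

Suppose first that the positivity condition holds. For each $k\in A$, (F1) shows that on $\{a_k>1\}\times L_C$ the measure $P_b$ equals $\mu_b\otimes\gamma_{b,k}$ for some law $\gamma_{b,k}$. The intersection of these rectangles has positive mass, so $\gamma_{b,k}$ does not depend on $k$. Hence $P_b$ is a product on their union $R_1$.

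Suppose next that $P$ is multivariate Pareto. This case is essentially contained in \citet[Sections 4 and 5]{EIS}, and we include a short argument. By homogeneity,
\begin{equation}\label{eq:scale}
\Lambda\text{ restricted to }\{y_k>t\}\text{ is a CI measure, for all }k\text{ and all }t>0 .
\end{equation}
Take $k\in B$, restrict further to $\{a\in L_A^2\}$, and let $t$ decrease to $0$ along a sequence. By (F1), $P_b$ is a product on $R_1$ for almost every $b\ne0$.

Let $\Lambda^0$ be the restriction of $\Lambda$ to $\{b=0\}$, with $\Lambda^0=\Lambda$ if $B=\emptyset$. Fix $i\in A$, $j\in C$, $t>0$ and $u\in(0,1)$. By \eqref{eq:scale}, $\Lambda^0$ is a product measure on $\{y_i>u\}$. Also $\Lambda^0(y_i>1)=u\,\Lambda^0(y_i>u)$. Therefore
\[
\Lambda^0(y_i>1,\,y_j>t)=u\,\Lambda^0(y_i>u,\,y_j>t)\le u\,\Lambda(y_j>t)\le u/t .
\]
Letting $u\downarrow0$ shows that $c=0$ holds $\Lambda^0$-almost everywhere on $\{a\in L_A^2\}$. So if $P_B$ has an atom at $0$, then $P_0$ is also a product on $R_1$.
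\end{proof}

\begin{proof}[Proof of (d)]
Suppose that such a law is outer independent. By (a) and (c), $J<\infty$ and \eqref{eq:scale} holds. Fix $k\in B$ and $t\in(0,1)$. Apply \eqref{eq:J} with $M$ the restriction of $\Lambda$ to $\{y_k>t\}$, and $H=\{b\in L_B^1:b_k>t\}$. By homogeneity, $\Lambda$ is equivalent to Lebesgue measure on the orthant, so $m_{22}>0$ holds $\lambda$-almost everywhere. Hence
\[
J\ge\Lambda\big([0,1]^d\cap\{y_k>t\}\big).
\]
As $t\downarrow0$, the right side increases to $\Lambda([0,1]^d\setminus\{0\})$. This is infinite, because $\Lambda(\cL)=1$ while $\Lambda(u\cL)=1/u$ for all $u>0$. We have reached a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aoki and Takemura(2005)]{AT}
Aoki, S. and Takemura, A. (2005). Markov chain Monte Carlo exact tests for incomplete two-way contingency tables. \emph{Journal of Statistical Computation and Simulation}, 75:787--812.

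\bibitem[Bai and Routh(2026)]{BR}
Bai, S. and Routh, V. (2026). Conditional independence under infinite measures and Poisson point processes. arXiv:2604.01399.

\bibitem[Bernton et~al.(2022)]{BGN}
Bernton, E., Ghosal, P., and Nutz, M. (2022). Entropic optimal transport: geometry and large deviations. \emph{Duke Mathematical Journal}, 171:3363--3400.

\bibitem[Borwein and Lewis(1992)]{BL}
Borwein, J.~M. and Lewis, A.~S. (1992). Decomposition of multivariate functions. \emph{Canadian Journal of Mathematics}, 44:463--482.

\bibitem[Diliberto and Straus(1951)]{DS}
Diliberto, S.~P. and Straus, E.~G. (1951). On the approximation of a function of several variables by the sum of functions of fewer variables. \emph{Pacific Journal of Mathematics}, 1:195--210.

\bibitem[Dyer et~al.(2017)]{DJM}
Dyer, M., Jerrum, M., and M\"uller, H. (2017). On the switch Markov chain for perfect matchings. \emph{Journal of the ACM}, 64(2). arXiv:1501.07725.

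\bibitem[Engelke and Hitz(2020)]{EH}
Engelke, S. and Hitz, A.~S. (2020). Graphical models for extremes (with discussion). \emph{Journal of the Royal Statistical Society, Series B}, 82:871--932.

\bibitem[Engelke et~al.(2025)]{EIS}
Engelke, S., Ivanovs, J., and Strokorb, K. (2025). Graphical models for infinite measures with applications to extremes. \emph{Annals of Applied Probability}. arXiv:2211.15769.

\bibitem[Geiger et~al.(2006)]{GMS}
Geiger, D., Meek, C., and Sturmfels, B. (2006). On the toric algebra of graphical models. \emph{Annals of Statistics}, 34:1463--1492.

\bibitem[Goodman(1968)]{Goodman}
Goodman, L.~A. (1968). The analysis of cross-classified data: independence, quasi-independence, and interactions in contingency tables with or without missing entries. \emph{Journal of the American Statistical Association}, 63:1091--1131.

\bibitem[Lauritzen(2024)]{Lauritzen}
Lauritzen, S. (2024). Total variation convergence preserves conditional independence. \emph{Statistics \& Probability Letters}, 214:110200.

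\bibitem[Ohsugi and Hibi(1999)]{OH}
Ohsugi, H. and Hibi, T. (1999). Koszul bipartite graphs. \emph{Advances in Applied Mathematics}, 22:25--28.

\bibitem[Rockafellar(1966)]{Rock}
Rockafellar, R.~T. (1966). Characterization of the subdifferentials of convex functions. \emph{Pacific Journal of Mathematics}, 17:497--510.

\bibitem[Zhang and Wang(2020)]{ZW}
Zhang, Y. and Wang, L. (2020). Conditional independence beyond domain separability: discussion of Engelke and Hitz (2020). arXiv preprint, June 2020.

\end{thebibliography}

\end{document}
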